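\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\cR{{\cal R}}
\def\cN{{\cal N}}
\def\xls{x_{LS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}[section]
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hspace*{\fill}$\square$\par\medskip}

\begin{document}

\begin{center}
{\Large \bf The overshoot of the almost cyclic\\[1mm] Extended Kaczmarz algorithm}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{5mm}
\noindent{\bf Abstract.}
The Extended Kaczmarz algorithm with almost cyclic control converges linearly, but its error can grow before it decays. We estimate the largest possible ratio between the current and the initial error, for matrices with $n$ columns of unit norm and the initial approximation $x^0=0$. Suppose that any $\Delta$ consecutive steps use all the columns. For $\Delta=n$ the ratio is at most $12n^3$. For $\Delta\ge n+1$ and $\log\Delta=o(n)$ its worst-case value is $\Delta^{(1+o(1))n}$ as $n\to\infty$. Thus one additional step in the window changes polynomial growth into growth of size $n^{(1+o(1))n}$. The upper bounds hold for every row control and do not involve the condition number. The lower bounds are given by ill-conditioned symmetric positive definite matrices, with rows taken cyclically.

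\section{Introduction}
\label{intro}

Kaczmarz's algorithm \cite{kacz,t71} solves a consistent system $Ax=b$ by projecting onto the hyperplanes of its equations. No such projection increases the distance to a solution, whatever the order of the equations. For least squares problems Popa \cite{cp95} added a second sequence of projections, which uses the columns of $A$ to correct the right hand side. Zouzias and Freris \cite{zou} analysed this extension with random control (REK, for short), and Petra and Popa \cite{spcp} with almost cyclic control (ACEK, for short). In the extended algorithms the hyperplanes move, so the error is no longer monotone.

The convergence rates were studied by Popa in \cite{popa}. For ACEK with windows of length $\Gamma$, the recursion in the proof of his Theorem 4.4 gives
\begin{equation}
\label{popa}
\|x^{q\Gamma}-\xls\|\le \mu^q\|\xls\|+q\,\Gamma M\mu^{q-1}
\end{equation}
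when $x^0=0$. Here $\xls$ is the minimal norm solution, and $M$ and $\mu<1$ depend on the problem. The right hand side rises to about $\Gamma M/(1-\mu)$ before it decays, and this peak is unbounded on matrices of a given size. The estimates for REK in \cite{zou,du} also have peaks that grow with the condition number. Tight estimates are available for the classical cyclic algorithm \cite{yu}, where the error is monotone. To our knowledge, it has not been determined whether the peak in (\ref{popa}) really occurs, or whether the error of ACEK can be bounded independently of the matrix.

We answer both questions for $x^0=0$ and matrices with $n$ columns of unit norm, which is the normalization presupposed by the column step in \cite{popa}. Let $\Omega(n,\Delta)$ be the supremum of $\|x^k-\xls\|/\|\xls\|$ when any $\Delta$ consecutive steps use all the columns. We prove that
\begin{equation}
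\label{main}
\begin{array}{ll}
\Omega(n,n)\le 12n^3, & \\[1mm]
\Omega(n,\Delta)=\Delta^{(1+o(1))n} & \mbox{if } n\to\infty,\ \Delta\ge n+1,\ \log\Delta=o(n),\\[1mm]
c_n\Delta^{n/2-1}\le\Omega(n,\Delta)\le C_n\Delta^{n/2} & \mbox{if } n\ge3 \mbox{ is fixed}.
\end{array}
\end{equation}
The second line is the main result, and the third shows that it needs some upper restriction on $\Delta$. The jump occurs already at $\Delta=n+1$. In our example for this case every sweep uses every column exactly once, and two consecutive sweeps differ by at most one exchange of neighbouring columns. We also obtain a linear convergence estimate for ACEK whose constant does not depend on the matrix. In the range of the second line of (\ref{main}), the logarithm of this constant is asymptotically the best possible.

Several earlier ideas enter the proofs. The column steps are those of the Gauss--Seidel method for the normal equations (see \cite{dum,du}), and our upper bounds estimate the length of its trajectory. Lengths bounded in terms of the dimension appear in \cite{mp} for steepest descent curves. For trajectories of projections, bounds that depend on the subspaces are proved in \cite{gt}. Gram matrices close to the all-ones matrix, which we use for $\Delta=n+1$, were used by Sun and Ye \cite{sunye} to make cyclic coordinate descent slow. For longer windows we need a few projections that carry a point far with a small sum of squared steps, as in the divergence examples of \cite{kp}. We obtain them from the repeated folding used by Ben-Tal and Nemirovski \cite{btn} in polyhedral approximation.

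Section \ref{prelim} contains the definitions and the basic identities. The upper bounds are proved in section \ref{upper} and the examples are constructed in section \ref{lower}. Section \ref{final} discusses the consequences for (\ref{popa}) and the limits of the results.

\section{Preliminaries}
\label{prelim}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean scalar product and norm, $\delta_j$ for the coordinate vectors, and $P_S$ for the orthogonal projection onto a subspace $S$. The range and null space of a matrix are denoted by $\cR$ and $\cN$. The real $m\times n$ matrix $A$ has rows $A_i$ and columns $A^j$, and we always assume that
\begin{equation}
\label{norm}
A_i\ne0,\qquad \|A^j\|=1\qquad\mbox{for all } i,j.
\end{equation}
We put $G=A^TA$ and denote by $P_i$ the orthogonal projection onto $A_i^\perp$. If $\xls$ is the minimal norm solution of $\|Ax-\hat b\|=\min!$, then $\hat b=A\xls+r$ with $A^Tr=0$.

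\medskip
\noindent{\bf Algorithm Extended Kaczmarz.}\\
{\it Initialization:} $x^0=0$, $y^0=\hat b$.\\
{\it Iterative step:} for $k\ge1$ take a column index $j_k$ and a row index $i_k$, and set
\[
y^k=y^{k-1}-\ip{y^{k-1}}{A^{j_k}}A^{j_k},\qquad b^k=\hat b-y^k,
\]
\[
x^k=x^{k-1}-\frac{\ip{x^{k-1}}{A_{i_k}}-b^k_{i_k}}{\|A_{i_k}\|^2}A_{i_k}.
\]

\begin{definition}
The column control has {\bf window} $\Delta$ if any $\Delta$ consecutive terms of $(j_k)$ contain $1,\dots,n$. Windows for the row control are defined in the same way. The {\bf overshoot} $\Omega(n,\Delta)$ is the supremum of
$\|x^k-\xls\|/\|\xls\|$
over all $k$ and $m$, all $m\times n$ matrices satisfying (\ref{norm}), all $\hat b$ with $\xls\ne0$, all row controls, and all column controls with window $\Delta$.
\end{definition}

\begin{remark}
ACEK is the case in which both controls have a finite window. All our examples use the rows cyclically, so (\ref{main}) also holds when the supremum is restricted to ACEK. A column control with window $n$ repeats one permutation, i.e.\ it is cyclic. Clearly $\Omega(n,\Delta)$ is at least $1$ and is nondecreasing in $\Delta$.
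\end{remark}

Let $e^k=x^k-\xls$, and define the Gauss--Seidel sequence
\begin{equation}
\label{gs}
z^0=-\xls,\qquad z^k=z^{k-1}-d_k\delta_{j_k},\qquad d_k=(Gz^{k-1})_{j_k}.
\end{equation}
By induction $y^k=r-Az^k$. Hence $b^k=A(\xls+z^k)$ and
\begin{equation}
\label{track}
e^0=z^0,\qquad e^k-z^k=P_{i_k}(e^{k-1}-z^k).
\end{equation}
If $\Lambda=\sum_k|d_k|$ is the length of the trajectory (\ref{gs}), then $\|e^k-z^k\|\le\Lambda$, and so
\begin{equation}
\label{length}
\|e^k\|\le\|z^0\|+2\Lambda .
\end{equation}

Since $G$ has unit diagonal, $(Gz^k)_{j_k}=0$ and $d_k^2=\|Az^{k-1}\|^2-\|Az^k\|^2$. Consider $\Delta$ consecutive steps that use all the columns and start from $z$. Let $\eta>0$ and $\eta'$ be the initial and final values of $\|Az^k\|$, and let $D^2=\sum d_k^2=\eta^2-\eta'^2$. Each column is orthogonal to one of the vectors $Az^k$ produced by these steps. Therefore
\begin{equation}
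\label{win1}
\|Gz\|_\infty\le\max_k\|Az^k-Az\|\le\sum|d_k|\le\sqrt\Delta\,D,
\end{equation}
and consequently
\begin{equation}
\label{win2}
\sum|d_k|\le\frac{\Delta D^2}{\|Gz\|_\infty}\le 2\Delta\,\frac{\eta}{\|Gz\|_\infty}\,(\eta-\eta').
\end{equation}

The next two results are needed only for the first and third lines of (\ref{main}).

\begin{theorem}
\label{known}
(i) (\cite{bd}) If $f(\zeta)=\sum_{l\ge0}f_l\zeta^l$ is a real rational function of degree at most $n$ with no poles in $|\zeta|\le1$, then $\sum_l|f_l|\le(2n+1)\max_{|\zeta|\le1}|f(\zeta)|$.\\
(ii) (\cite{kkm}) For each $n$ there is a constant $K_n$ such that every sequence $(u^k)$ of successive orthogonal projections onto members of a family of $n$ hyperplanes through the origin satisfies $\|u^k-u^0\|^2\le K_n(\|u^0\|^2-\|u^k\|^2)$.
\end{theorem}

\section{The upper bounds}
\label{upper}

\subsection{Almost cyclic control}

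\begin{theorem}
\label{tup}
Let $A$ satisfy (\ref{norm}) and have rank $\rho$, and let the column control have window $\Delta$. Then, for every row control and every $k$,
\begin{equation}
\label{up}
\|x^k-\xls\|\le2\sqrt n\,(1+8\Delta)^\rho\,\|\xls\|.
\end{equation}
The same holds with $\sqrt{K_n\Delta}$ in place of $\Delta$.
\end{theorem}

\begin{proof}
We may assume $\xls\ne0$. Let $z^{(l)}=z^{l\Delta}$, $\eta_l=\|Az^{(l)}\|$ and
\[
\ell_l=\|z^0\|_1+\sum_{k\le l\Delta}|d_k|\ \ge\ \|z^{(l)}\|_1 .
\]
If $\eta_l=0$, the sequence (\ref{gs}) does not move any more. For the other values of $l$ put
\[
\alpha_l=\frac{\eta_l}{\|Gz^{(l)}\|_\infty},\qquad \beta_l=\frac{\ell_l}{\eta_l},\qquad u_l=\frac{Az^{(l)}}{\eta_l}.
\]
The $u_l$ are unit vectors in $\cR(A)$, and
\begin{equation}
\label{cos}
|\ip{u_i}{u_l}|=\frac{|\ip{z^{(i)}}{Gz^{(l)}}|}{\eta_i\eta_l}\le\frac{\beta_i}{\alpha_l}.
\end{equation}
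In particular $\alpha_l\le\beta_l$. Let $l_0=0$, and let $l_{j+1}$ be the first $l>l_j$ with $\alpha_l>4\beta_{l_j}$, if there is one. Then $\beta_{l_{j+1}}\ge\alpha_{l_{j+1}}>4\beta_{l_j}$, so (\ref{cos}) gives $|\ip{u_{l_i}}{u_{l_j}}|\le4^{-|i-j|}$. The Gram matrix of the $u_{l_j}$ is thus strictly diagonally dominant. Hence there are at most $\rho$ indices $l_j$.

From $l_j$ up to the next such index, or up to infinity if $l_j$ is the last one, we have $\alpha_l\le4\beta_{l_j}$. By (\ref{win2}) these windows contribute at most
\[
8\Delta\beta_{l_j}\sum_{l\ge l_j}(\eta_l-\eta_{l+1})\le8\Delta\ell_{l_j}
\]
to the length. Therefore
\begin{equation}
\label{ell}
\|z^0\|_1+\Lambda\le(1+8\Delta)^\rho\|z^0\|_1,
\end{equation}
and (\ref{up}) follows from (\ref{length}).

The vectors $Az^k$ are successive projections onto the hyperplanes $(A^j)^\perp$. So Theorem \ref{known}(ii) gives $\|Gz\|_\infty\le\sqrt{K_n}\,D$ in (\ref{win1}), and (\ref{win2}) holds with $\sqrt{K_n\Delta}$ in place of $\Delta$. This proves the last assertion.
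\end{proof}

Suppose now that both controls have window $\Delta$. There are finitely many possible windows, so by Tanabe's theorem \cite{t71} we can choose, as in \cite{popa}, a number $\mu\in[\frac12,1)$ with the following property. Every product of $\Delta$ consecutive row projections has norm at most $\mu$ on $\cR(A^T)$, and every product of $\Delta$ consecutive column projections has norm at most $\mu$ on $\cR(A)$.

\begin{corollary}
\label{crate}
Under these assumptions, with an absolute constant $C$,
\[
\|x^k-\xls\|\le C\sqrt n\,\Delta(1+8\Delta)^\rho\;\mu^{k/(2\Delta)}\,\|\xls\|,\qquad k\ge0 .
\]
\end{corollary}

\begin{proof}
Let $\ell$ be the right hand side of (\ref{ell}). By (\ref{win1}),
\[
\eta_l^4=\ip{z^{(l)}}{Gz^{(l)}}^2\le\ell^2\Delta(\eta_l^2-\eta_{l+1}^2).
\]
Thus $\eta_l^{-2}$ increases by at least $1/(\ell^2\Delta)$ in each window, and $\eta_l\le\ell\sqrt{\Delta/l}$.

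Put $p=\lceil1/(1-\mu)\rceil$, so that $1/8\le\mu^p\le1/2$. For $i\ge1$ the windows with $ip\le l<(i+1)p$ contribute at most $\sqrt{p\Delta}\,\eta_{ip}\le\Delta\ell\mu^{(i-1)p}$ to the length. The last bound also holds for $i=0$, by (\ref{ell}). Summing, we get
\[
\Lambda(k):=\sum_{j>k}|d_j|\le128\,\Delta\ell\,\mu^{k/\Delta}.
\]
Let $\bar z^k=P_{\cR(A^T)}z^k$. It tends to zero, so $\|\bar z^k\|\le\Lambda(k)$. Since every $P_i$ fixes $\cN(A)$, (\ref{track}) holds with $\bar z^k$ in place of $z^k$. With $k'=\lfloor k/2\rfloor$ it gives
\[
\|e^k-\bar z^k\|\le\mu^{\lfloor(k-k')/\Delta\rfloor}\Lambda(0)+\Lambda(k'),
\]
and the estimate follows.
\end{proof}

\subsection{Cyclic and random controls}

For comparison, we show that these two controls allow only polynomial growth.

\begin{proposition}
\label{pcyc}
(i) $\Omega(n,n)\le12n^3$.\\
(ii) Under (\ref{norm}), let the indices be independent, with $j_k$ uniform and $i_k=i$ with probability $\|A_i\|^2/n$, as in REK. Then $\mathbb{E}\|x^k-\xls\|^2\le\frac{n+3}2\|\xls\|^2$ for all $k$.
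\end{proposition}

\begin{proof}
(i) Number the columns in the order of the control. Let $B$ be the lower triangular part of $G$, including the diagonal. Then $B+B^T=I+G$, $\|B\|\le n$ and $B(z^{(l+1)}-z^{(l)})=-Gz^{(l)}$. Consider
\[
W(\zeta)=z^0+\sum_{l\ge1}(z^{(l)}-z^{(l-1)})\zeta^l=(1-\zeta)\bigl(I-\zeta(I-B^{-1}G)\bigr)^{-1}z^0 .
\]
The series converges for $|\zeta|\le1$ by (\ref{ell}), and its components are rational functions of degree at most $n$. For $|\zeta|<1$ we have
\[
\Bigl(B+\frac{\zeta}{1-\zeta}G\Bigr)W(\zeta)=Bz^0,\qquad {\rm Re}\,\frac{\zeta}{1-\zeta}>-\frac12 .
\]
The Hermitian part of the matrix on the left is therefore at least $I/2$, and $\|W(\zeta)\|\le2n\|z^0\|$. Each coordinate moves once in a sweep, so Theorem \ref{known}(i), applied to the $n$ components, gives $\|z^0\|_1+\Lambda\le2n^2(2n+1)\|z^0\|$. Now use (\ref{length}).

(ii) By (\ref{track}), $e^k=P_{i_k}e^{k-1}+(I-P_{i_k})z^k$. Hence $\mathbb{E}\|e^k\|^2\le\mathbb{E}\|e^{k-1}\|^2+\mathbb{E}\|Az^k\|^2/n$. A step with column $j$ lowers $\|z\|^2+\|Az\|^2$ by $2z_j(Gz)_j$, whose mean is $2\|Az\|^2/n$. Thus $\sum_k\mathbb{E}\|Az^k\|^2/n\le\frac12(1+n)\|z^0\|^2$.
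\end{proof}

\section{The lower bounds}
\label{lower}

\subsection{Chains of oblique projections}

For a singular Gram matrix, the limit of the Gauss--Seidel method is an oblique projection of the starting point, and this projection depends on the order of the columns. We will use matrices with widely separated eigenvalues to compose many such projections, with a new order for each of them.

In this subsection $G$ may be any positive semidefinite matrix with positive diagonal. The step in (\ref{gs}) is then $d_k=(Gz^{k-1})_{j_k}/G_{j_kj_k}$. A {\bf word} $\pi=(j_1,\dots,j_L)$ is a finite sequence that contains all of $1,\dots,n$. Define a matrix $K=K_\pi(G)$ by $Kg=v^L$, where
\begin{equation}
\label{K}
v^0=0,\qquad v^t=v^{t-1}+d_t\delta_{j_t},\qquad d_t=(g-Gv^{t-1})_{j_t}/G_{j_tj_t}.
\end{equation}
It depends continuously on $G$, and the steps (\ref{gs}) along $\pi$ map $z$ to $(I-KG)z$. Step $t$ in (\ref{K}) increases $2\ip gv-\ip{Gv}v$ by $G_{j_tj_t}d_t^2$. Hence
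\begin{equation}
\label{accr}
2\ip g{Kg}=\ip{GKg}{Kg}+\sum_tG_{j_tj_t}d_t^2>0\qquad\mbox{for } g\ne0 .
\end{equation}
It follows that $\R^n=KS\oplus S^\perp$ for every subspace $S$. Let $\Pi(S,K)$ be the projection onto $S^\perp$ along $KS$. For fixed $S$ it is continuous in $K$.

If $S=\cR(G)$, then $I-KG$ is the identity on $S^\perp$ and maps $KS$ into itself. On $KS$ it strictly decreases the norm $\ip{Gz}z^{1/2}$ of every nonzero vector. Therefore
\begin{equation}
\label{lim}
\lim_{k\to\infty}(I-KG)^k=\Pi(\cR(G),K).
\end{equation}

\begin{definition}
A {\bf chain} consists of a positive semidefinite matrix $G_0$ with unit diagonal, subspaces $\cR(G_0)\subset S_1\subset\dots\subset S_q$, words $\pi_1,\dots,\pi_q$, and nonzero vectors $z^{[0]},\dots,z^{[q]}$ with
\[
z^{[s]}=\Pi\bigl(S_s,K_{\pi_s}(G_0)\bigr)z^{[s-1]},\qquad s=1,\dots,q.
\]
The pairs $(S_s,\pi_s)$ are its {\bf links}, and $\|z^{[q]}\|/\|z^{[0]}\|$ is its {\bf gain}.
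\end{definition}

\begin{proposition}
\label{preal}
Consider a chain with gain $H$. Suppose that\\
(a) all its words have length at most $\Delta/2$, or\\
(b) all its words are permutations and $\Delta\ge n+1$.\\
Then there are a symmetric positive definite $n\times n$ matrix $A$ with unit rows and columns, a vector $\hat b\ne0$, and an eventually cyclic column control with window $\Delta$, such that with cyclic row control
\[
\sup_k\|x^k-\xls\|\ge10^{-4}n^{-7/2}H\,\|\xls\| .
\]
\end{proposition}

\begin{proof}
{\it Step 1: the control.} Add a last link with $S_{q+1}=(z^{[q]})^\perp$ and any permutation $\pi_{q+1}$. Then $z^{[q+1]}=z^{[q]}$. The control will repeat $\pi_1$ many times, then $\pi_2$, and so on, and finally $\pi_{q+1}$ forever. In case (a) it has window $\Delta$. In case (b) we pass from $\pi_{s-1}$ to $\pi_s$ through a fixed finite list of permutations, each obtained from the preceding one by exchanging two neighbours. Successive occurrences of an index are then at most $n+1$ steps apart, so the window is $n+1$.

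We claim that for each $s\le q+1$ and $\varepsilon>0$ there are a positive semidefinite $G_s$, with range $S_s$ and $\|G_s-G_0\|<\varepsilon$, and a control of this kind that ends by repeating $\pi_s$ forever, for which the Gauss--Seidel iterates from $z^{[0]}$ converge to a point within $\varepsilon$ of $z^{[s]}$.

Assume this for $s-1$ and a much smaller $\varepsilon'$. The limit lies in $\cN(G_{s-1})$ and is fixed by every step. So we can stop after sufficiently many repetitions of $\pi_{s-1}$, append the connecting permutations in case (b), and still be within $2\varepsilon'$ of $z^{[s-1]}$. For $s=1$ this finite part is empty. Put $G_s=G_{s-1}+tP_{S_s}$. For small $t>0$ we have $\|G_s-G_0\|<2\varepsilon'$, and the same finitely many steps, performed with $G_s$, end within $3\varepsilon'$ of $z^{[s-1]}$. Now repeat $\pi_s$ forever. The claim follows from (\ref{lim}) and the continuity of $G\mapsto\Pi(S_s,K_{\pi_s}(G))$ at $G_0$.

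Take $s=q+1$, and let $E$ be the diagonal matrix with entries $(G_s)_{jj}^{1/2}$. Replacing $G_s$ by $\hat G=E^{-1}G_sE^{-1}$ and $z^{[0]}$ by $z^0=Ez^{[0]}$ multiplies all iterates by $E$, which is close to $I$. We have obtained a matrix $\hat G$ with unit diagonal and rank $n-1$, and a control, for which the iterates converge to a point $z^\infty$ with $\|z^\infty\|\ge0.9H\|z^0\|$.

{\it Step 2: the matrix.} Keep this control. For small $\sigma>0$ put
\[
G=(1-\sigma^2)\hat G+\sigma^2I,\qquad A=G^{1/2},\qquad \hat b=-Az^0 .
\]
The matrix $A$ is symmetric positive definite, with unit rows and columns. The smallest eigenvalue of $G$ is $\sigma^2$, and the others are at least some $\nu^2>0$ independent of $\sigma$.

Let $z^{(l)},e^{(l)}$ be the iterates at the beginning of the $l$-th sweep of the final cyclic part, and let $\eta_l=\|Az^{(l)}\|$, $D_l^2=\eta_l^2-\eta_{l+1}^2$. By (\ref{win2}) the length of the trajectory in this sweep is at most
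\begin{equation}
\label{sweep}
2n^{3/2}\frac{\eta_l}{\|Gz^{(l)}\|}(\eta_l-\eta_{l+1}).
\end{equation}
For $\sigma=0$ we can choose $l_0$ with
\[
\|z^{(l_0)}\|>\tfrac34\|z^\infty\|,\qquad 4n^{3/2}\eta_{l_0}/\nu<\tfrac14\|z^\infty\| .
\]
Fix $0<\sigma\le1/(160n)$ so small that both inequalities persist. We have $\eta_l^2\le\sigma^2\|z^{(l)}\|^2+\|Gz^{(l)}\|^2/\nu^2$. So, as long as $\eta_l>2\sigma\|z^{(l)}\|$, we have $\|Gz^{(l)}\|\ge\nu\eta_l/2$, and by (\ref{sweep}) the iterates stay within $\frac14\|z^\infty\|$ of $z^{(l_0)}$. But $z^{(l)}\to0$, because $G$ is nonsingular. Hence there is an $l_1\ge l_0$ with
\[
R:=\|z^{(l_1)}\|\ge\tfrac12\|z^\infty\|,\qquad \eta_{l_1}\le2\sigma R .
\]
Since $\|Gz^{(l)}\|\ge\sigma\eta_l$, the length of the trajectory from $z^{(l_1)}$ on is at most $4n^{3/2}R$. Moreover $\|z^{(l+1)}-z^{(l)}\|=D_l$ and $\sum_{l\ge l_1}D_l^2\le4\sigma^2R^2$. By the Cauchy--Schwarz inequality,
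\begin{equation}
\label{stay}
\|z^{(l)}\|\ge R/2\qquad\mbox{for } 0\le l-l_1\le1/(16\sigma^2).
\end{equation}

{\it Step 3: the row iterates.} Let $U=\sup_k\|e^k\|$. If $U>R/4$ we are done, so assume $U\le R/4$. Let $F_l^2$ be the sum of $\|e^k-e^{k-1}\|^2$ over sweep $l$, and consider
\[
\Psi=\|e-z\|^2-\|z\|^2=\|e\|^2-2\ip ez .
\]
By (\ref{track}) a row step lowers $\Psi$ by $\|e^k-e^{k-1}\|^2$. A column step raises it by at most $2U|d_k|$, and $\liminf\Psi\ge0$ because $z^k\to0$. Therefore
\begin{equation}
\label{F1}
\sum_{l\ge l_1}F_l^2\le U^2+2UR+8n^{3/2}UR\le11n^{3/2}UR .
\end{equation}
During sweep $l$ the vector $e-z$ moves by at most $\sqrt n(F_l+D_l)$, and it becomes orthogonal to each of the $n$ unit rows in turn. Thus
\[
\sigma\|e^{(l)}-z^{(l)}\|\le\|A(e^{(l)}-z^{(l)})\|\le n(F_l+D_l).
\]
For the more than $1/(16\sigma^2)$ sweeps in (\ref{stay}) this gives $F_l+D_l\ge\sigma R/(4n)$. Hence
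\[
\Bigl(\sum_{l\ge l_1}F_l^2\Bigr)^{1/2}\ge\frac R{16n}-2\sigma R\ge\frac R{20n}.
\]
Comparing with (\ref{F1}), we get $U\ge R/(4400n^{7/2})\ge10^{-4}n^{-7/2}H\|z^0\|$.
\end{proof}

\subsection{Windows of length $n+1$}

Fix $h\ge3$. For large $n$ let $p$ be the largest prime with $ph\le n$. By the prime number theorem, $ph=(1-o(1))n$. Let $G_0$ be block diagonal, with the all-ones matrix of order $ph$ and the identity of order $n-ph$. The last $n-ph$ indices will stand at the end of every word. All our vectors vanish on them, and we ignore them from now on.

For an ordering of the first $ph$ indices, let $(Zv)_j$ be the value of $v$ at the cyclic predecessor of $j$, and put $C=I-Z$. Since $Z$ is orthogonal,
\begin{equation}
\label{C}
\ip{Cv}v=\tfrac12\|Cv\|^2 ,
\end{equation}
and $C$ is injective on the space $X$ of vectors with sum zero. From (\ref{K}) we see that $Cv=Kg$, where $g$ is obtained from $v$ by subtracting from all its coordinates the one that is last in the ordering. Hence, for $z\in X$ and $S\subset X$, the link with this ordering and the subspace $\cR(G_0)\oplus S$ maps $z$ to
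\begin{equation}
\label{link}
\mbox{the unique vector } z-Cv,\ v\in S,\ \mbox{which is orthogonal to } S.
\end{equation}
We will omit the summand $\cR(G_0)$.

Identify the indices with the pairs $(u,t)\in\Z_p\times\Z_h$, and let $\omega=\exp(2\pi{\rm i}/p)$. For $a=1,\dots,(p-1)/2$ let $W_a$ consist of the vectors
\[
(u,t)\mapsto\sqrt{2/p}\;{\rm Re}(\omega^{au}\xi_t),\qquad\xi\in\C^h .
\]
These are mutually orthogonal subspaces of $X$. We identify each of them isometrically with $\C^h$, with the real scalar product ${\rm Re}(\xi^*\xi')$.

If $\sum_tc_t\ne0$ in $\Z_p$, the map $(u,t)\mapsto(u+c_t,t+1)$ is a single cycle, so it is the predecessor map of an ordering. Its matrix $Z$ leaves every $W_a$ invariant, and acts there by $(Z\xi)_t=\omega^{ac_t}\xi_{t+1}$. Call the ordering {\bf adapted} to $W_a$ if $a\sum_tc_t=1$ in $\Z_p$. In this case $Z$ is unitary on $W_a$, and its eigenvalues are the $h$ distinct $h$-th roots of $\omega$. One of them is $\lambda=\exp(2\pi{\rm i}/(ph))$, with
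\[
\theta:=|1-\lambda|\le2\pi/(ph).
\]
The others are at distance at least $2/h\ge\theta$ from $1$. A unit eigenvector for $\lambda$ will be called a {\bf slow vector} of the ordering. It satisfies $w_{t+1}=\lambda\omega^{-ac_t}w_t$. The phase of $w_0$ and the numbers $c_0,\dots,c_{h-2}$ can be chosen freely. So every point of the torus
\[
{\cal T}=\{w\in\C^h:\ |w_t|=h^{-1/2}\mbox{ for all }t\}
\]
is within $\pi/p$ of a slow vector of some adapted ordering.

\begin{proposition}
\label{pgain}
There is $c(h)>0$ such that the following holds for all large $p$. Let $S\subset W_a$ be a real subspace of codimension at least $3$, and let $z\in W_a$ be a unit vector orthogonal to $S$. Then there is an adapted ordering, with a slow vector $w\notin S$, for which the link (\ref{link}) with the subspace $S+\R w$ maps $z$ to a vector of $W_a$ of norm at least $c(h)p$.
\end{proposition}

\begin{proof}
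Put
\[
f(S,z,w)=\min\Bigl\{|\ip zw|,\ \min_{|\zeta|=1}{\rm dist}(\zeta w,S)\Bigr\}.
\]
We first show that $f>0$ for some $w\in{\cal T}$. Choose $t$ with $z_t\ne0$. Since the real codimension of $S$ is at least $3$, there is a nonzero $z'\in W_a$ orthogonal to $S$ with $z'_t=0$. The matrix $zz'^*-z'z^*$ then has a nonzero entry off the diagonal, in row $t$. Hence the trigonometric polynomial
\[
w^*(zz'^*-z'z^*)w=2{\rm i}\,{\rm Im}\bigl(\overline{z^*w}\;z'^*w\bigr)
\]
is nonzero at some $w\in{\cal T}$. There the numbers $z^*w$ and $z'^*w$ are linearly independent over $\R$. So no nonzero complex multiple of $w$ is orthogonal to both $z$ and $z'$, and none lies in $S$. Multiplying $w$ by a phase, we also get $\ip zw\ne0$.

The pairs $(S,z)$ form a compact set, so $\max_{w\in{\cal T}}f\ge2c$ for some $c>0$ depending only on $h$. As $f$ is $1$-Lipschitz in $w$, for large $p$ there is a slow vector $w$ with $f(S,z,w)\ge c$. The smallest angle between $S$ and $\C w$ then has sine at least $c$.

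Let $z-Cv$ be the image of $z$, where $v=\alpha w+s$, $\alpha\in\R$, $s\in S$. The position of the eigenvalues of $Z$ gives
\[
\|Cv\|\ge\theta\|v\|,\qquad\|Cv\|\ge\frac2h\,{\rm dist}(v,\C w)\ge\frac{2c}h\|s\| .
\]
We also have $\ip{Cw}w=\theta^2/2$, $\|C^Tw\|=\theta$ and $|\alpha|\le\|v\|+\|s\|$. Since $z-Cv\perp w$,
\[
c\le|\ip zw|=|\ip{Cv}w|\le\frac{|\alpha|\theta^2}2+\theta\|s\|\le\theta\Bigl(\frac12+\frac hc\Bigr)\|Cv\| .
\]
Thus $\|z-Cv\|\ge\|Cv\|-1\ge c(h)p$ for large $p$.
\end{proof}

\begin{theorem}
\label{tshort}
$\Omega(n,n+1)\ge n^{(1-o(1))n}$ as $n\to\infty$.
\end{theorem}

\begin{proof}
We build a chain that passes through $W_1,W_2,\dots$ in turn, starting from a unit vector of $W_1$. While it is in $W_a$, the current subspace is $W_1\oplus\dots\oplus W_{a-1}\oplus S$ with $S\subset W_a$, and the current vector $z$ lies in $W_a$ and is orthogonal to $S$. All the spaces $W_b$ are invariant, so the earlier summands do not affect (\ref{link}). On entering $W_a$ we will have $\dim S\le1$. We can then apply Proposition \ref{pgain} $2h-3$ times, which multiplies the norm by at least $(c(h)p)^{2h-3}$.

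Two more links take us to $W_{a+1}$. Normalize $\|z\|=1$, and let $V$ be the orthogonal complement of $z$ in $W_a$, so that $S\subset V$. Take an ordering adapted to $W_{a+1}$ and a slow vector $w\in W_{a+1}$ of it.

The first link uses this ordering and the subspace $W_1\oplus\dots\oplus W_{a-1}\oplus V\oplus\R(z+w)$. It produces a vector
\[
z'=z-C(s+\gamma z)-\gamma Cw,\qquad s\in V,\ \gamma\in\R .
\]
The component of $z'$ in $W_a$ is orthogonal to $V$, so it equals $\alpha z$ for some real $\alpha$. Then $C(s+\gamma z)=(1-\alpha)z$, and (\ref{C}) gives $\gamma(1-\alpha)=(1-\alpha)^2/2$. If $\alpha=1$, then $\gamma=0$ by the injectivity of $C$. In all cases, therefore, $\alpha=1-2\gamma$. The condition $z'\perp z+w$ reads $\alpha=\gamma\theta^2/2$. Hence $\gamma=1/(2+\theta^2/2)\ge1/4$.

The second link uses the subspace $W_1\oplus\dots\oplus W_a\oplus\R w$ and the reversed ordering, whose matrix is $Z^T$. It removes the component in $W_a$, and maps $-\gamma Cw$ to $\gamma(C^T-C)w$, since the latter vector is orthogonal to $w$. The result has norm $2\gamma\sin(2\pi/(ph))\ge1/n$. We have entered $W_{a+1}$ with $S=\R w$.

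All the words are permutations, and the gain $H$ of the whole chain satisfies
\[
\log H\ge\frac{p-1}2\Bigl((2h-3)\log(c(h)p)-\log n\Bigr)=\Bigl(1-\frac2h-o(1)\Bigr)n\log n .
\]
We apply Proposition \ref{preal}(b). Since $h$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Longer windows}

Suppose that $G_0$ is the Gram matrix of unit vectors $a_1,\dots,a_n$. Then (\ref{K}) describes the path that starts from $0$ and is projected, in the order $\pi$, onto the hyperplanes $\ip{a_j}y=g_j$. The number $(Kg)_j$ is the sum of the signed steps made along $a_j$. If the path returns to $0$, then $G_0Kg=0$ and, by (\ref{accr}), $\ip g{Kg}$ is half the sum of the squared steps. We first construct a long closed path for which this sum is small.

\begin{proposition}
\label{ppath}
For $J\ge3$ there are $2J+2$ affine hyperplanes in $\R^{J+1}$ and a closed path of successive orthogonal projections onto them, using all of them, with the following properties. The path starts at $0$, passes through a unit vector $a$, has at most $6(J+1)^52^J$ steps, and the sum of its squared steps is at most $32(J+1)2^{-J}$.
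\end{proposition}

\begin{proof}
Use the coordinates $y_0,\dots,y_J$ and the hyperplanes
\[
y_0=0,\qquad y_0=1,\qquad y_j=\pm(y_{j+1}-2^j),\quad0\le j<J .
\]
For $t=0,\dots,2^J$ define a point $\phi(t)$ by $\phi_J=t$ and $\phi_j=|\phi_{j+1}-2^j|$. The coordinate $\phi_j$ takes exactly the values $0,\dots,2^j$, and $\|\phi(t+1)-\phi(t)\|=\sqrt{J+1}$.

Each $\phi(t)$ is the intersection of $J+1$ of the hyperplanes, one from each pair, and every hyperplane is needed for some $t$. The matrix of these $J+1$ equations is bidiagonal with entries $\pm1$, so its inverse has entries $0,\pm1$. After its rows are normalized, its smallest singular value is at least $1/(\sqrt2(J+1))$. As in (\ref{win1}), if a sweep through these hyperplanes has sum of squared steps $D^2$, then the initial residual vector has norm at most $(J+1)D$. Hence a sweep multiplies the squared distance to $\phi(t)$ by at most $1-1/(2(J+1)^4)$. Call $3(J+1)^4$ such sweeps a stage with target $\phi(t)$. A stage at least halves the distance to its target.

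Perform the stages for $t=1,2,\dots,2^J,2^J-1,\dots,0$. If we start within $\sqrt{J+1}$ of $\phi(0)$, then each stage starts within $2\sqrt{J+1}$ of its target and ends within $\sqrt{J+1}$ of it. The composite map thus takes a closed ball into itself, and has a fixed point. This gives a closed path with $6(J+1)^52^J$ steps.

By Pythagoras' theorem each stage contributes at most $4(J+1)$ to the sum of squared steps, so the total is at most $8(J+1)2^J$. The stage with $t=2^J$ ends at distance at least $2^J-2\sqrt{J+1}\ge2^{J-1}$ from the starting point. Translate the starting point to $0$ and rescale this distance to $1$.
\end{proof}

\begin{theorem}
\label{tlong}
(i) If $J\ge3$, $n\ge2J+6$ and $\Delta\ge14(J+1)^52^J+4n$, then
\[
\Omega(n,\Delta)\ge10^{-5}n^{-7/2}\Bigl(\frac{2^J}{8\sqrt{J+1}}\Bigr)^{n-2J-5}.
\]
(ii) If $n\ge3$, $T\ge1$ is an integer and $\Delta\ge4(n+T)$, then
\[
\Omega(n,\Delta)\ge10^{-5}n^{-7/2}(T/4)^{(n-2)/2}.
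\]
\end{theorem}

\begin{proof}
(i) Put $N=n-2J-4$ and $T=2^J$. Let $G_0$ be the Gram matrix of the following $n$ unit vectors: the $2J+2$ normals from Proposition \ref{ppath}, two copies of $a$ with indices denoted by $-$ and $+$, and $N$ further copies of $a$ with indices $1,\dots,N$. Let $\gamma\in\R^n$ contain the right hand sides of the $2J+2$ hyperplanes, together with $\gamma_+=1$ and $\gamma_-=\gamma_1=\dots=\gamma_N=0$.

Insert the index $-$ at the beginning of the closed path, and the index $+$ at a moment when the path is at $a$. With the right hand side $\gamma$, these two steps have length zero. Let $v_*$ be the vector of total signed steps of the path. It vanishes on $1,\dots,N$, and
\[
0<\lambda:=\ip{v_*}\gamma\le16(J+1)2^{-J}.
\]

For $1\le s<N$ define the word $\pi_s$ by the following further insertions. After $-$, insert the pair $(j,-)$ exactly $t_j$ times for each $j\in\{1,\dots,N\}\setminus\{s\}$, where $t_{s+1}=T$ and the other $t_j$ equal $1$. After $+$, insert the pair $(s,+)$. The word contains every index, and its length is at most $7(J+1)^52^J+2n\le\Delta/2$.

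Let $g=c\gamma+f$, where $c\in\R$ and $f$ is supported on $1,\dots,N$. The path for $g$ is the original path multiplied by $c$, with detours along $a$ that return to the point where they began. So it is closed, and $v=K_{\pi_s}(G_0)g$ satisfies $G_0v=0$ and
\[
v=cv_*+\sum_{j\ne s}t_jf_j(\delta_j-\delta_-)+(f_s-c)(\delta_s-\delta_+).
\]
We choose $c=f_s/(1+\lambda)$. Then $\ip v\gamma=c\lambda-(f_s-c)=0$. The restriction of $v$ to $1,\dots,N$ is $\Theta f$, where $\Theta={\rm diag}(t_1,\dots,t_N)$ and $t_s:=\lambda/(1+\lambda)$.

Put $\tau=\sqrt{\lambda/T}$ and
\[
V_s={\rm span}\{\delta_j-\tau\delta_{j+1}:\ 1\le j\le s\},\qquad S_s=\cR(G_0)+\R\gamma+V_s .
\]
Start the chain from $z^{[0]}=\delta_1-\delta_-$, which is orthogonal to $\cR(G_0)+\R\gamma$. Let $z$ be any vector orthogonal to this space, and let $u$ be its restriction to $1,\dots,N$. There is a unique $f\in V_s$ with $u-\Theta f\perp V_s$. For the corresponding $v$ we have $z-v\perp S_s$, so the $s$-th link maps $z$ to $z-v$. On the restrictions, the link is therefore the orthogonal projection of $\R^N$ onto $V_s^\perp$ for the scalar product $\ip{\Theta^{-1}\cdot}{\cdot}$.

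Let $u_1=\delta_1$ and $u_{s+1}=\tau u_s+\delta_{s+1}$. The vectors $u_{s+1},\delta_{s+2},\dots,\delta_N$ span $V_s^\perp$ and have disjoint supports. Hence this projection maps $u_s$ to
\[
\frac{\tau m_s}{\tau^2m_s+1/T}\;u_{s+1},\qquad\mbox{where } m_s=\ip{\Theta^{-1}u_s}{u_s}\ge1/\lambda .
\]
As $\tau^2m_s\ge1/T$, the coefficient is at least $1/(2\tau)\ge2^J/(8\sqrt{J+1})$. The gain of the $N-1$ links is thus at least $(2\tau)^{-(N-1)}/\sqrt2$, and Proposition \ref{preal}(a) gives the result.

(ii) Omit the closed path and the index $+$. There remain $n$ equal unit vectors, with the indices $-,1,\dots,N$, where $N=n-1$. The word $\pi_s$ consists of $-$ followed by $t_j$ pairs $(j,-)$ for each $j$, where $t_{s+1}=T$ and all the other $t_j$, including $t_s$, equal $1$. Its length is at most $2(n+T)$. The computation in (i) applies with $\gamma=0$, $\tau=T^{-1/2}$ and $m_s\ge1$. It gives $n-2$ links, each with a coefficient of at least $\sqrt T/2$.
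\end{proof}

\begin{corollary}
\label{cmain}
(i) If $\Delta=\Delta(n)\ge n+1$ and $\log\Delta=o(n)$, then
\[
\lim_{n\to\infty}\frac{\log\Omega(n,\Delta)}{n\log\Delta}=1 .
\]
(ii) For each $n\ge3$ there are $c_n,C_n>0$ such that $c_n\Delta^{n/2-1}\le\Omega(n,\Delta)\le C_n\Delta^{n/2}$ for all $\Delta\ge n$.
\end{corollary}

\begin{proof}
Both upper bounds follow from Theorem \ref{tup}. For the lower bound in (i), use Theorem \ref{tshort} when $\Delta<8n$. When $\Delta\ge8n$, use Theorem \ref{tlong}(i) with the largest $J$ for which $14(J+1)^52^J\le\Delta/2$. This $J$ satisfies $J=(1+o(1))\log_2\Delta=o(n)$. For (ii), use Theorem \ref{tlong}(ii) with $T=\lfloor\Delta/4\rfloor-n$ if this number is positive, and $\Omega\ge1$ otherwise.
\end{proof}

\section{Final comments}
\label{final}

\noindent{\bf 5.1} Consider any estimate $\|x^k-\xls\|\le C(n,\Delta)\,\epsilon_k\|\xls\|$ for ACEK under (\ref{norm}), where $\epsilon_k\le1$ may depend on the problem in any way. In the range of Corollary \ref{cmain}(i) it must have $C(n,\Delta)\ge\Delta^{(1-o(1))n}$. Corollary \ref{crate} reaches this size with a linear rate when both controls have window $\Delta$.

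In particular, the factor $q$ in (\ref{popa}) cannot be replaced by a polynomial in $n$ and $\Gamma$, if $M$ is the constant from \cite{spcp}. Indeed, that constant is at most $\|A\xls\|/\min_i\|A_i\|$, which in our examples is at most $\sqrt n\|\xls\|$. One step increases the error by at most the same amount, so such a replacement would contradict Theorem \ref{tshort}. The January 2017 version of \cite{popa} displays $\Gamma$ in place of $q$, and this needs correction. The qualitative convergence statement made there is not affected.

\medskip
\noindent{\bf 5.2} The examples are necessarily ill-conditioned. If $\kappa$ is the ratio of the largest and the smallest nonzero singular value of $A$, then summing (\ref{win2}) and using (\ref{length}) gives $\|e^k\|\le(1+4\sqrt n\,\Delta\kappa)\|\xls\|$. Proposition \ref{preal} chooses the eigenvalues by continuity, and we do not estimate the resulting $\kappa$ or the time at which the peak occurs. The column control is also adapted to the problem. Our results thus concern the worst case, in exact arithmetic.

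\medskip
\noindent{\bf 5.3} The examples are consistent square systems, but the component $r$ of $\hat b$ does not appear in (\ref{gs})--(\ref{track}). Stacking two copies of the system, scaled by $1/\sqrt2$, and adding any nonzero $r$ orthogonal to the range gives inconsistent problems with the same iterates $x^k$. The proofs also show that (\ref{main}) holds for $\sup_k\|z^k\|/\|z^0\|$, that is, for the Euclidean error of the almost cyclic Gauss--Seidel method on positive definite matrices with unit diagonal.

\medskip
\noindent{\bf 5.4} Section 5.2 of \cite{popa} discusses controls whose windows have no prescribed length. By Corollary \ref{cmain}(ii), for these there is no bound on the overshoot in terms of $n$ alone, even for $n=3$. For fixed $n$ we have not determined the exact exponent of $\Delta$, which lies between $n/2-1$ and $n/2$. Nor do we claim that the exponent $3$ in Proposition \ref{pcyc}(i) is optimal.

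\end{document}
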